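# ON ESTIMATING A PARAMETER AND CODING THE ERRORS

Claude

*Autonomous unpublished manuscript*

A real parameter θ is to be estimated from $Y=\theta Z+\varepsilon\in\mathbb R^N$. The regressors are i.i.d., centered, have six moments and are independent of the errors. The joint law of the errors is unknown and, apart from bounds on its Fisher information and fourth moment, arbitrary: neither independence nor stationarity is assumed.

Take equivariant estimators that also report their precision, and integrate their loss of information over the known variance of added Gaussian white noise. We show that the result is at least $2/N$ times the redundancy of a code for ε. Conversely, every code is matched by estimators, up to a term that tends to zero uniformly.

Now consider a family of error laws that is closed under adding such noise, and in which a little noise changes the information little. For such a family, adaptive estimation of θ, consistent estimation of the score from one error vector, and coding with redundancy $o(N)$ are equivalent. For smooth, strongly log-concave errors with added white noise this gives a necessary and sufficient entropy condition.

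MATHEMATICS SUBJECT CLASSIFICATION: 62G20, 62B10, 62F35, 94A29.
KEY WORDS & PHRASES: adaptation, score function, dependent errors, universal coding, metric entropy.

## 1. LOSS OF INFORMATION AND REDUNDANCY.

Suppose that we observe vectors $Y$ and $Z$ in $\mathbb R^N$ with

$$Y=\theta Z+\varepsilon ,\qquad \theta\in\mathbb R. \tag{1.1}$$

The coordinates of $Z$ are i.i.d., as in a randomized experiment. Their law is fixed, with mean 0, variance 1 and a finite sixth moment. The vector ε is independent of $Z$, and its law η on $\mathbb R^N$ is the nuisance parameter. The data therefore contain only one draw from η. Location under symmetry is a special case of (1.1), as explained in section 3.

Let $\mathcal P_N(K)$ be the set of laws η with a density $p$ such that $p^{1/2}$ has a square integrable weak gradient and

$$I(\eta)=N^{-1}E|\tau(\varepsilon;\eta)|^2\le K,\qquad E|\varepsilon|^4\le K^2N^2 . \tag{1.2}$$

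Here $\tau(\cdot;\eta)=-\nabla p/p$ is the score function, and we abbreviate $\tau(\varepsilon;\eta)$ to τ. For known η the score for θ is $Z\cdot\tau$ and the Fisher information is $NI(\eta)$. An estimator of the score function for known θ is a measurable map $g:\mathbb R^N\to\mathbb R^N$, with risk

$$r(g;\eta)=N^{-1}E|g(\varepsilon)-\tau|^2 . \tag{1.3}$$

With dependent errors the attainable accuracy may itself be random, so we let an estimator of θ state its own precision. A *procedure* is a pair $(T,W)$ of statistics, with $W\ge0$, such that replacing $Y$ by $Y+aZ$ leaves $W$ unchanged and, where $W>0$, adds $a$ to $T$. Its *precision* and its *loss of information* are

$$J(\eta)=E\{2W-NW^2(T-\theta)^2\},\qquad L(\eta)=I(\eta)-J(\eta), \tag{1.4}$$

with $J=-\infty$ if $EW^2(T-\theta)^2=\infty$. For the best constant $W$, the precision equals $1/\{NE(T-\theta)^2\}$.

Klaassen and van Zwet (1984) showed, for i.i.d. observations, how to extract an estimator of the score from an estimator of θ. They condition on a statistic that is sufficient for η when θ is known, and then project. In (1.1) that statistic is ε, and their argument needs no assumption on the dependence within ε. It gives

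$$L(\eta)=E\{N^{1/2}W(T-\theta)-N^{-1/2}Z\cdot\tau\}^2\ \ge\ r(\hat\tau;\eta), \tag{1.5}$$

where $\hat\tau(x)=N\,E\{W(x,Z)T(x,Z)Z\}$ does not depend on η. Two questions remain. Can this extraction be reversed? And over which classes of laws on $\mathbb R^N$ can a score be estimated from a single draw?

The answers involve data compression. Regard a law $q$ on $\mathbb R^N$ as a code. The Kullback–Leibler divergence $D(\eta\|q)$ is then its *redundancy*, the expected excess code length when the true law is η. Let $\eta^s$ be the convolution of η with $N(0,s\,\mathrm{Id})$. A *family of procedures* is a jointly measurable choice of a procedure $(T_s,W_s)$, with loss $L_s$, for each $s>0$. Its integrated loss is

$$A(\eta)=\int_0^\infty L_s(\eta^s)\,ds . \tag{1.6}$$

**THEOREM 1.1.**
*(i) For every $N$ and every family of procedures there is a law $q$ on $\mathbb R^N$ such that*

$$A(\eta)\ge \frac2N\,D(\eta\|q)\qquad\text{for all }K\text{ and all }\eta\in\mathcal P_N(K).$$

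*(ii) For every $K$ there are numbers $a_N\to0$ with the following property. For every $N$ and every law $q$ on $\mathbb R^N$ there is a family of procedures such that*

$$A(\eta)\le \frac2N\,D(\eta\|q)+a_N\qquad\text{for all }\eta\in\mathcal P_N(K).$$

Up to $a_N$, the two problems thus have the same attainable risk functions. In particular, let $C(H)=\inf_q\sup_{\eta\in H}D(\eta\|q)$ be the minimax redundancy, or Shannon capacity, of a class $H$. For every $H\subset\mathcal P_N(K)$,

$$\frac2N\,C(H)\le\inf\ \sup_{\eta\in H}A(\eta)\le\frac2N\,C(H)+a_N , \tag{1.7}$$

where the infimum is over families of procedures. This determines the integrated price of not knowing η even when adaptation is impossible.

We next consider efficiency at a single error law, without integration over $s$. Call a sequence $(\eta_N)$ *stable* if $\eta_N\in\mathcal P_N(K)$ for some $K$ and all $N$, and

$$\lim_{s\downarrow0}\ \limsup_{N\to\infty}\ \{I(\eta_N)-I(\eta_N^s)\}=0 . \tag{1.8}$$

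We shall see that (1.8) holds if the scores are uniformly Lipschitz, and also if the errors are stationary. Call estimators $T_N$, equivariant or not, *efficient along* $(\eta_N)$ if for every θ

$$T_N-\theta=\frac{Z\cdot\tau}{|\tau|^2}+o_P(N^{-1/2}). \tag{1.9}$$

For i.i.d. errors $|\tau|^2/N$ tends to the Fisher information, and (1.9) is the usual definition.

**THEOREM 1.2.**
*Let $q_N$ be any laws on $\mathbb R^N$. There are procedures $(T_N,W_N)$ and maps $g_N$ such that the following holds along every stable sequence $(\eta_N)$ satisfying*

$$D(\eta_N^s\|q_N^s)=o(N)\qquad\text{for every }s>0. \tag{1.10}$$

*The loss of $(T_N,W_N)$ and the risk of $g_N$ tend to zero, $T_N$ is efficient, and $(NW_N)^{1/2}(T_N-\theta)$ is asymptotically standard normal. Moreover, for all θ and $h$,*

$$\log\frac{dP_{\theta+h/\sqrt N}}{dP_\theta}=h\,\frac{Z\cdot\tau}{\sqrt N}-\frac{h^2}{2}\,\frac{|\tau|^2}{N}+o_P(1). \tag{1.11}$$

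Taking $q_N=\eta_N$ shows that (1.11) holds for every stable sequence. The model with known η is then locally asymptotically mixed normal along subsequences, and (1.9) is the expansion of an optimal estimator in that model (Jeganathan (1982)).

**THEOREM 1.3.**
*Let $\mathcal H$ be a set of stable sequences such that $(\eta_N)\in\mathcal H$ implies $(\eta_N^s)\in\mathcal H$ for every $s>0$. The following are equivalent.*

*(a) There are estimators $T_N$ that are efficient along every member of $\mathcal H$.*

*(b) There are maps $g_N$ with $r(g_N;\eta_N)\to0$ along every member of $\mathcal H$.*

*(c) There are laws $q_N$ with $D(\eta_N\|q_N)=o(N)$ along every member of $\mathcal H$.*

Condition (c) is the existence of a universal code in the sense of Davisson (1973). It involves no derivatives and can often be checked by counting. Since the members of $\mathcal H$ are sequences, the theorem covers both pointwise and uniform adaptation.

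Neither hypothesis of theorem 1.3 can simply be dropped.

For closure, take $2^N$ points $c$ with $|c|\le12\sqrt N$ and mutual distances at least $6\sqrt N$, and consider the laws $N(c,\mathrm{Id})$. The point nearest to the least squares residual is the true $c$ with probability tending to one, so (a) holds. But every $q_N$ gives mass at most $2^{-N}$ to one of the open balls of radius $3\sqrt N$ around these points, so (c) fails.

For stability, take i.i.d. errors with the standard normal density $\phi(x)$ or with the density $\phi(x)\{1+\sin(Nx)/(2N)\}$, together with their Gaussian convolutions. Here (c) holds. The two product laws merge in total variation while their scores stay apart, so (b) fails.

The problem of adaptation is due to Stein (1956). For i.i.d. errors it was solved by Stone (1975) and Bickel (1982). Its relation to estimation of the score was developed by Klaassen and van Zwet (1984), Schick (1986) and Klaassen (1987), and for Markov chains by Schick (2001). Dalalyan, Golubev and Tsybakov (2006) identified the second order risk with the risk of estimating the score in a Gaussian shift model. The time series results of Drost, Klaassen and Werker (1997) and Robinson (2005) concern i.i.d. innovations passed through a parametric filter. Zschetzsche et al. (2026) learn the score of dependent noise from separate training data and obtain optimal detectors provided that this learning succeeds. We know of no earlier characterization of adaptation for general joint laws of the errors, and of no earlier form of (1.7).

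The link between scores and codes is known. It rests on the identity (2.5) of Verdú (2010), and Song et al. (2021) prove an inequality like that of lemma 2.1 for diffusion models. The main new step is lemma 2.2, a converse of (1.5) for smoothed score estimators that holds uniformly over $\mathcal P_N(K)$. Its proof uses the near linearity of regressions along random directions, a phenomenon found by Hall and Li (1993). It also uses the score matching criterion of Hyvärinen (2005), with exponential weights as in Leung and Barron (2006). We give no rate for $a_N$ and make no claim about computation.

Section 2 contains the proofs. Section 3 treats location under symmetry and turns (c) into an entropy condition.

## 2. PROOFS.

Let $G$ be standard normal in $\mathbb R^N$ and independent of ε. Put $X=\varepsilon+s^{1/2}G$ and $\Phi_sg(x)=Eg(x+s^{1/2}G)$. Differentiating either factor of the convolution gives, for $\eta\in\mathcal P_N(K)$,

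$$\tau(X;\eta^s)=E\{\tau(\varepsilon;\eta)\mid X\}=s^{-1/2}E(G\mid X). \tag{2.1}$$

Hence $I(\eta^s)$ is nonincreasing in $s$ and at most $\min(K,1/s)$. Also $X/s-\tau(X;\eta^s)=E(\varepsilon\mid X)/s$, so that

$$r(0;\eta^s)\le K,\qquad r(x\mapsto x/s;\,\eta^s)\le K/s^2 . \tag{2.2}$$

Jensen's inequality and the orthogonality expressed by (2.1) yield

$$r(\Phi_sg;\eta)\le N^{-1}E|g(X)-\tau(\varepsilon;\eta)|^2=r(g;\eta^s)+I(\eta)-I(\eta^s). \tag{2.3}$$

Let $\Pi_\delta$ be the projection onto the ball $|x|^2\le2N/\delta$, and let $s\ge\delta$. By (2.1), $|\tau(X;\eta^s)|^2\le N\chi/\delta$, where $\chi=E(|G|^2\mid X)/N$ has mean 1 and variance at most $2/N$. Thus $E\chi1_{\{\chi>2\}}\le4/N$. When the score lies in the ball, projecting an estimate does not increase its error. Otherwise the error after projection is at most twice the norm of the score. Therefore

$$r(\Pi_\delta g;\eta^s)\le E\min\{N^{-1}|g(X)-\tau(X;\eta^s)|^2,\ 8/\delta\}+\frac{16}{\delta N}. \tag{2.4}$$

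We use the following result of Verdú (2010), rewritten by means of (2.1). If η and $q$ are laws on $\mathbb R^N$ with finite second moments, then

$$\int_0^\infty r(\tau(\cdot;q^s);\eta^s)\,ds=\frac2N\,D(\eta\|q). \tag{2.5}$$

For arbitrary $q$, (2.5) remains true with $\le$ in place of equality. To see this, apply it to $q_n(dx)\propto(1+|x|^2/n)^{-1}q(dx)$. We have $D(\eta\|q_n)\le D(\eta\|q)+E|\varepsilon|^2/n$, and $\tau(\cdot;q_n^s)\to\tau(\cdot;q^s)$ pointwise, so Fatou's lemma applies.

**Proof of (1.5).** We may take $\theta=0$ and assume $EW^2T^2<\infty$. If $Z=0$, equivariance forces $W=0$. Otherwise write $\varepsilon=R+vZ$ with $R\perp Z$, and condition on $(R,Z)$. Then $W$ is constant and $WT=W(c+v)$ for a constant $c$.

Almost surely, the conditional density $f$ of $v$ is absolutely continuous with finite variance and finite Fisher information, and $-f'/f=Z\cdot\tau$. Since $-\int(c+v)f'(v)\,dv=1$, we obtain $E(WT\,Z\cdot\tau)=EW$. Together with $E(Z\cdot\tau)^2=NI(\eta)$, this proves the equality in (1.5). The inequality is Bessel's inequality for the orthonormal variables $Z_1,\dots,Z_N$, applied conditionally on ε. We set $\hat\tau=0$ where its defining expectation does not exist. ∎

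**LEMMA 2.1.** *Let $g_s$, $s>0$, be jointly measurable maps. There is a law $q$ such that, for every η with finite second moment,*

$$D(\eta\|q)\le a(\eta):=\frac N2\int_0^\infty r(g_s;\eta^s)\,ds .$$

**Proof.** We add a penalty to the argument of Kemperman (1974). We may assume that $\{\eta:a(\eta)<\infty\}$ is nonempty. For a finitely supported prior π on this set, with mixture $\bar\pi$, put

$$F(\pi)=\sum_\eta\pi(\eta)\{D(\eta\|\bar\pi)-a(\eta)\}.$$

The score of $\bar\pi^s$ is the posterior mean of $\tau(X;\eta^s)$, so its average risk is at most that of $g_s$. By (2.5), $F^*=\sup F\le0$.

Choose $\pi_n$ with $F(\pi_n)\to F^*$. For any law ν,

$$\sum_\eta\pi(\eta)D(\eta\|\nu)=\sum_\eta\pi(\eta)D(\eta\|\bar\pi)+D(\bar\pi\|\nu).$$

With $\nu=(\bar\pi_n+\bar\pi_m)/2$ this gives

$$2F^*\ge2F\big((\pi_n+\pi_m)/2\big)=F(\pi_n)+F(\pi_m)+D(\bar\pi_n\|\nu)+D(\bar\pi_m\|\nu).$$

By Pinsker's inequality, $\bar\pi_n$ converges in total variation to a law $q$. The same identity, used for the prior $(1-\lambda)\pi_n+\lambda\delta_\eta$, gives

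$$(1-\lambda)F(\pi_n)+\lambda\{D(\eta\|(1-\lambda)\bar\pi_n+\lambda\eta)-a(\eta)\}\le F^* .$$

Let $n\to\infty$, divide by λ, and let $\lambda\downarrow0$. Lower semicontinuity of $D$ yields $D(\eta\|q)-a(\eta)\le F^*\le0$. ∎

**LEMMA 2.2.** *Fix an integer $m$ and positive numbers $B,K,\gamma,\delta_1,\dots,\delta_m$. There is an $N_0$ for which the following holds. Let $N\ge N_0$ and $g_j=\Phi_{\delta_j}f_j$, $1\le j\le m$, where the $f_j$ are measurable maps with $|f_j|\le B\sqrt N$. Then there are a procedure $(T,W)$ and a map $g$ such that, for every $\eta\in\mathcal P_N(K)$,*

$$L(\eta)\le\rho,\qquad r(g;\eta)\le\rho,\qquad E\big|W-|\tau|^2/N\big|\le3\{I(\eta)\rho\}^{1/2}+4\rho,$$

*where $\rho=\gamma+\min_jr(g_j;\eta)$.*

**Proof.** All constants and order symbols are uniform in η and in the $f_j$. Put $e=Z/|Z|$ if $N/2\le|Z|^2\le2N$, and $e=0$ otherwise. The first case has probability tending to one.

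*Step 1. Linearity along the regressor.* Fix $x$ and drop the index $j$. The function $g=\Phi_\delta f$ is entire. Let $\Gamma_k=(\delta^k/k!)^{1/2}\nabla^kg(x)$, a tensor of order $k+1$, and write $\|\cdot\|$ for the Euclidean norm of a tensor. Parseval's identity for the Hermite expansion of $f(x+\delta^{1/2}G)$ and Taylor's formula give

$$\sum_{k\ge0}\|\Gamma_k\|^2\le B^2N,\qquad g(x-ue)=\sum_{k\ge0}\frac{(-u)^k}{(\delta^kk!)^{1/2}}\,\Gamma_k[e^{\otimes k}]. \tag{2.6}$$

Let $e'$ be obtained from an independent copy $Z'$ of $Z$. For any fixed tensor Γ of order $k$,

$$E\langle\Gamma,e^{\otimes k}\rangle^2=\langle\Gamma\otimes\Gamma,Ee^{\otimes2k}\rangle\le\|\Gamma\|^2\{E(e\cdot e')^{2k}\}^{1/2}.$$

Now $|e\cdot e'|\le\min(1,2|Z\cdot Z'|/N)$, while $E(Z\cdot Z')^2=N$ and $E(Z\cdot Z')^6=O(N^3)$. So the last factor in the display is $O(N^{-1/2})$ for $k\ge1$ and $O(N^{-3/2})$ for $k\ge3$, uniformly in $k$. It follows that

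$$E\sum_{k\ge1}\big|\Gamma_k[e^{\otimes k}]\big|^2=O(N^{1/2}),\qquad E\sum_{k\ge2}\big(e\cdot\Gamma_k[e^{\otimes k}]\big)^2=O(N^{-1/2}).$$

By (2.6), $\|\nabla g(x)\|^2\le B^2N/\delta$. Hence $|\operatorname{div}g(x)|\le BN\delta^{-1/2}$, and $Z^\top\nabla g(x)Z$ has mean $\operatorname{div}g(x)$ and variance $O(N)$. Apply the Cauchy–Schwarz inequality to the series in (2.6) and to its derivative in $u$. We find

$$\begin{aligned}
|g(x-ue)-g(x)|&=o_P(N^{1/2}),\\
e^\top\nabla g(x-ue)\,e&=N^{-1}\operatorname{div}g(x)+o_P(1),\\
e\cdot g(x-ue)&=N^{-1/2}Z\cdot g(x)-uN^{-1}\operatorname{div}g(x)+o_P(1).
\end{aligned} \tag{2.7}$$

These bounds hold for the supremum of the remainders over $u$ in any bounded interval, and they are uniform in $x$.

*Step 2. The procedure.* Choose $\beta>0$ with $(\log m)/\beta\le\gamma/2$. Let $\tilde\theta=Z\cdot Y/|Z|^2$ if $e\ne0$ and $\tilde\theta=0$ otherwise, and put $R=Y-\tilde\theta Z$. Define

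$$Q_j=e^\top\nabla g_j(R)\,e,\qquad \hat w_j\propto\exp\{\beta(2Q_j-|g_j(R)|^2/N)\},\qquad\sum_j\hat w_j=1,$$

$$Q=\sum_j\hat w_jQ_j,\qquad S=\sum_j\hat w_j\,e\cdot g_j(R).$$

Write $[y]_M$ for $y$ truncated to $[-M,M]$, where $M\ge B\max_j\delta_j^{-1/2}$ will be chosen below. Set

$$W=\max([Q]_M,0),\qquad T=\tilde\theta+\frac{[S]_M}{N^{1/2}W}\quad\text{if }W>0,$$

and $T=\tilde\theta$ if $W=0$. This is a procedure, so we may compute at $\theta=0$.

We compare these statistics with the following functions of ε:

$$h_j=\frac{2\operatorname{div}g_j-|g_j|^2}{N},\qquad w_j=\frac{\exp(\beta h_j)}{\sum_i\exp(\beta h_i)},$$

$$g=\sum_jw_jg_j,\qquad Q_0=\frac1N\sum_jw_j\operatorname{div}g_j .$$

Let $S_0=N^{-1/2}Z\cdot g(\varepsilon)$ and $U=N^{1/2}\tilde\theta$. We have $R=\varepsilon-ue$ with $u=e\cdot\varepsilon$. The variables $u$, $U$ and $S_0$ have bounded fourth moments, and $u-U=o_P(1)$. Conditioning on ε and using (2.7), we obtain

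$$Q=Q_0+o_P(1),\qquad S=S_0-UQ_0+o_P(1). \tag{2.8}$$

Whether or not $W>0$,

$$2W-NW^2T^2\ge2[Q]_M-([S]_M+U[Q]_M)^2 .$$

Since $|Q_0|\le M$, (2.8) shows that $[Q]_M-Q_0\to0$ in $L^4$. Truncating $S_0-UQ_0$ at $M$ changes it by at most $c/M$ in $L^2$, with $c$ independent of $M$. So $[S]_M+U[Q]_M$ is within $c/M+o(1)$ of $S_0$ in $L^2$. As $ES_0^2=E|g|^2/N\le B^2$, we can fix $M$ so that, for large $N$,

$$J(\eta)\ge E(2Q_0-|g|^2/N)-\gamma/2 .$$

Integration by parts gives $Eh_j=I(\eta)-r(g_j;\eta)$. Moreover $|g|^2\le\sum_jw_j|g_j|^2$ and $\sum_jw_jh_j\ge\max_jh_j-(\log m)/\beta$. Therefore

$$E(2Q_0-|g|^2/N)\ge E\sum_jw_jh_j\ge I(\eta)-\rho+\gamma/2 , \tag{2.9}$$

and $L(\eta)\le\rho$ follows.

*Step 3. The other two bounds.* By (2.6), $|g_j|$, $\|\nabla g_j\|$ and $\|\nabla^2g_j\|$ are $O(N^{1/2})$. Hence the functions $N^{-1}\operatorname{div}g_j$ and $N^{-1}g_i\cdot g_j$ are bounded and Lipschitz, with constants free of $N$. The same is then true of $w_j$ and of $V=Q_0-|g|^2/N$. For any function $F$ with these two properties, integration by parts gives

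$$E\,F\,(Q_0-g\cdot\tau/N)=-N^{-1}\sum_jE\,\nabla(Fw_j)\cdot g_j=O(N^{-1/2}).$$

Taking $F=1$ and using (2.9), we get $r(g;\eta)\le\rho$ for large $N$. Taking $F=[V/\gamma]_1$, for which $FV\ge|V|-\gamma$, we get

$$E|V|\le\gamma+N^{-1}E|g||\tau-g|+o(1)\le\gamma+\{I(\eta)\rho\}^{1/2}+\rho+o(1).$$

Finally,

$$N^{-1}E\big||g|^2-|\tau|^2\big|\le2\{I(\eta)\rho\}^{1/2}+\rho,\qquad \big|W-|\tau|^2/N\big|\le\big|[Q]_M-|\tau|^2/N\big| .$$

Since $E|[Q]_M-Q_0|\to0$ and $\gamma\le\rho$, the third bound follows. ∎

**Proof of theorem 1.1.** Part (i) follows by applying (1.5) for each $s$ and then lemma 2.1.

For (ii), fix $b,\delta,\gamma>0$. For $s>b$ take $T_s=Z\cdot Y/|Z|^2$ and $W_s=|Z|^2/(sN)$. By (1.5) and (2.2), $L_s(\eta^s)\le K/s^2$.

For $s\le b$ the laws $\eta^s$ lie in $\mathcal P_N(K')$, with $K'$ depending only on $K$ and $b$. For these $s$ use the procedure of lemma 2.2 with $m=1$ and the map $\Phi_\delta\Pi_\delta\tau(\cdot;q^{s+\delta})$. The construction is jointly measurable in $s$ and the data. By (2.3) and (2.4), for $N$ beyond a threshold that does not depend on $q$, $s$ or η,

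$$L_s(\eta^s)\le r(\tau(\cdot;q^{s+\delta});\eta^{s+\delta})+I(\eta^s)-I(\eta^{s+\delta})+\frac{16}{\delta N}+\gamma .$$

The integral over $s$ of $I(\eta^s)-I(\eta^{s+\delta})$ is at most $\delta K$. Hence (2.5) gives

$$A(\eta)\le\frac2ND(\eta\|q)+\delta K+\frac{16b}{\delta N}+b\gamma+\frac Kb .$$

Choosing $b$ large and then δ and γ small makes the remainder arbitrarily small for all large $N$. A diagonal choice gives $a_N\to0$. For the finitely many remaining $N$, taking $b=1$ and $W_s=0$ for $s\le1$ gives $A\le2K$. ∎

**Proof of theorem 1.2.** For $j=1,2,\dots$ define

$$g_{N,j}=j\int_{1/j}^{2/j}\Phi_s\Pi_{1/j}\tau(\cdot;q_N^s)\,ds .$$

This has the form $\Phi_{1/j}f_j$ with $|f_j|^2\le2jN$. By convexity of the risk and (2.3)–(2.5),

$$r(g_{N,j};\eta_N)\le\frac{2j}{N}D(\eta_N^{1/j}\|q_N^{1/j})+\frac{16j}N+I(\eta_N)-I(\eta_N^{2/j}).$$

Under (1.8) and (1.10), therefore, $\lim_j\limsup_Nr(g_{N,j};\eta_N)=0$.

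Apply lemma 2.2 to $g_{N,1},\dots,g_{N,m}$ with $B^2=2m$, $K=m$ and $\gamma=1/m$. Let $m=m_N$ tend to infinity so slowly that $N\ge N_0$ for all large $N$. This defines $(T_N,W_N)$ and $g_N$ without reference to $(\eta_N)$. Along any sequence as in the theorem we have $\rho\to0$, so the loss and the risk tend to zero. With $t=N^{-1/2}\tau$, (1.5) and the lemma give

$$\Delta_N:=N^{1/2}W_N(T_N-\theta)=Z\cdot t+o_P(1),\qquad W_N=|t|^2+o_P(1). \tag{2.10}$$

We show that $|t|$ stays away from zero in probability. By (2.1),

$$\tau(X;\eta_N^s)\cdot X=E(|G|^2+s^{-1/2}G\cdot\varepsilon\mid X),$$

which is $N+O(N^{1/2})$ in $L^1$ for fixed $s$. Furthermore,

$$N^{-1}E|\tau\cdot\varepsilon-\tau(X;\eta_N^s)\cdot X|\le\{(K+s)(I(\eta_N)-I(\eta_N^s))\}^{1/2}+(sK/N)^{1/2}.$$

By (1.8), $\tau\cdot\varepsilon/N\to1$ in probability. As $|\varepsilon|^2=O_P(N)$, it follows that $1/|t|=O_P(1)$. Now (2.10) implies (1.9).

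It remains to prove (1.11) and asymptotic normality. For $0\le u\le1$, let $p_u$ be the density of $(Y,Z)$ at the parameter value $\theta+uhN^{-1/2}$, with respect to the product of Lebesgue measure and the law of $Z$. The map $u\mapsto p_u$ is continuously differentiable in $L^1$. Applying (1.5) at this parameter value gives

$$\int|\partial_up_u-h(\Delta_N-uhW_N)p_u|\le|h|\,L(\eta_N)^{1/2}.$$

Put $\psi_u=1_{\{|\Delta_N|\le M,\,W_N\le M\}}\exp(-uh\Delta_N+u^2h^2W_N/2)$. Integrating $\partial_u(\psi_up_u)$ over $u$, we find for fixed $M$ that

$$\int|\psi_1p_1-\psi_0p_0|\le c(M,h)\,L(\eta_N)^{1/2}\to0 . \tag{2.11}$$

The pair $(\Delta_N,W_N)$ is tight under $p_0$, so (2.10) and (2.11) prove (1.11).

By equivariance, the law of $(\Delta_N,W_N)$ under $p_1$ equals that of $(\Delta_N+hW_N,W_N)$ under $p_0$. By (2.11), every limit point $(\Delta,W)$ in distribution under $p_0$ therefore satisfies

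$$EF(\Delta+hW,W)=EF(\Delta,W)\exp(h\Delta-h^2W/2).$$

This holds first for continuous $F$ of compact support, and hence for all measurable $F\ge0$. Taking $F$ to depend on $W$ alone shows that Δ is $N(0,W)$ given $W$. Since $W>0$ almost surely, $\Delta/W^{1/2}$ is standard normal. ∎

**Proof of theorem 1.3.** Convolution does not increase divergence, so (c) implies (a) and (b) by theorem 1.2.

For the converses, we first show that each of (a) and (b) provides maps $\tilde g_N$ with

$$|\tilde g_N(\varepsilon)-\tau|=o_P(N^{1/2})\qquad\text{along every member of }\mathcal H. \tag{2.12}$$

Under (b) this is immediate. Under (a), put

$$d_N(x,v)=E\min\{1,|N^{1/2}T_N(x,Z)-Z\cdot v|\}.$$

Let $\hat v(x)$ be the first point of a fixed countable dense subset of $\mathbb R^N$ that minimizes $d_N(x,\cdot)$ to within $1/N$. Let $v^*=t/|t|^2$. Relation (1.9) at $\theta=0$ says that $d_N(\varepsilon,v^*)\to0$ in probability, so the same holds for $d_N(\varepsilon,\hat v(\varepsilon))$.

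The Paley–Zygmund inequality gives $E\min(1,|Z\cdot v|)\ge c\min(1,|v|)$, with $c>0$ free of $N$ and $v$. Hence $|\hat v-v^*|\to0$ in probability. Since

$$\big|\hat v/|\hat v|^2-t\big|=\frac{|\hat v-v^*|}{|\hat v||v^*|},\qquad \frac1{|v^*|}=|t|=O_P(1),$$

the map $\tilde g_N=N^{1/2}\hat v/|\hat v|^2$, taken to be 0 where $\hat v=0$, satisfies (2.12).

For an integer $j\ge1$, define $g_s=0$ for $s<1/j$, $g_s=\Pi_s\tilde g_N$ for $1/j\le s\le j$, and $g_s(x)=x/s$ for $s>j$. Let $q_{N,j}$ be the law that lemma 2.1 associates with these maps.

If $(\eta_N)\in\mathcal H$, then (2.12) applies to $(\eta_N^s)$ for each $s$. By (2.4), $r(g_s;\eta_N^s)$ tends to zero boundedly on $[1/j,j]$. Using (2.2) outside this interval, we obtain

$$\limsup_N N^{-1}D(\eta_N\|q_{N,j})\le K/j .$$

The mixture $q_N=\sum_j2^{-j}q_{N,j}$ satisfies $D(\eta_N\|q_N)\le D(\eta_N\|q_{N,j})+j\log2$ for every $j$. This proves (c). ∎

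## 3. SYMMETRIC LOCATION AND AN ENTROPY CRITERION.

Suppose that we observe $X_i=\theta+\xi_i$, $1\le i\le N$, where the law η of ξ is invariant under a change of sign of any one coordinate. The magnitudes $|\xi_i|$ may be dependent and differently distributed. The i.i.d. case is the example of Klaassen and van Zwet (1984).

Draw independent fair signs $Z_i$ and put $Y_i=Z_iX_i$. The vector with coordinates $\varepsilon_i=Z_i\xi_i$ has law η and is independent of $Z$, so (1.1) holds. Conversely $X_i=Z_iY_i$, and $Z\cdot\tau(\varepsilon;\eta)=\sum_i\tau_i(\xi;\eta)$ is the score for location. Gaussian convolution preserves the sign invariance. Theorems 1.1–1.3 therefore apply to this model.

The auxiliary signs can be removed afterwards. Replacing $W$ and $WT$ by their conditional expectations given $X_1,\dots,X_N$ does not increase the loss, by (1.5). Replacing $T_N$ by its conditional median preserves (1.9).

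We now give a criterion for either model. Let $d$ be the quadratic Wasserstein distance between laws on $\mathbb R^N$. For classes $H_N\subset\mathcal P_N(K)$, let $M_N(\alpha)$ be the least number of $d$-balls of radius $\alpha\sqrt N$ that cover $H_N$. Consider the condition

$$\log M_N(\alpha)=o(N)\qquad\text{for every }\alpha>0 . \tag{3.1}$$

**THEOREM 3.1.**
*(i) If (3.1) holds, one sequence of estimators is efficient along every stable sequence of the form $(\eta_N^s)$, where $s\ge0$ and $\eta_N$ is a mixture of members of $H_N$.*

*(ii) Suppose that every member of $H_N$ has a density $\exp(-\varphi)$ with $K^{-1}\mathrm{Id}\le\nabla^2\varphi\le K\,\mathrm{Id}$. Then there are estimators that are efficient along all sequences $(\eta_N^s)$ with $\eta_N\in H_N$ and $s\ge0$ if and only if (3.1) holds.*

**Proof.** Joint convexity of $D$, applied to an optimal coupling, gives for $a,b>0$

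$$D(\eta^a\|\nu^b)\le\frac{d^2(\eta,\nu)}{2b}+\frac N2\Big(\frac ab-1-\log\frac ab\Big). \tag{3.2}$$

Under (3.1), choose $\alpha_N\to0$ with $\log M_N(\alpha_N)=o(N)$, and let $\nu_N$ be the uniform mixture of the centers of a corresponding cover. Let $q_N$ be a mixture of the laws $\nu_N^b$ over rational $b\ge0$, with fixed positive weights.

Fix $s\ge0$ and $s'>0$. Taking $b$ near $s$ and using (3.2) shows that $D(\eta^{s+s'}\|q_N^{s'})=o(N)$ uniformly over $\eta\in H_N$. By convexity the same bound holds for mixtures. Theorem 1.2 now proves (i).

In (ii) the score of η is $K$-Lipschitz. For $s>0$ the law $\eta^s$ is log-concave, and the derivative of its score is $s^{-1}\mathrm{Id}-s^{-2}\operatorname{Cov}(\varepsilon\mid\varepsilon+s^{1/2}G)$. That score is therefore $s^{-1}$-Lipschitz. If a law η has a Λ-Lipschitz score, the equality in (2.3) with $g=\tau(\cdot;\eta)$ gives $I(\eta)-I(\eta^\delta)\le\Lambda^2\delta$. So all the sequences in (ii) are stable, and sufficiency follows from (i).

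Suppose that (3.1) fails. Then for some $\alpha,c>0$ and infinitely many $N$, the class $H_N$ has at least $\exp(cN)$ members at mutual distances at least $\alpha\sqrt N$. Each of them satisfies the transportation inequality

$$d^2(\mu,\eta)\le2K\,D(\mu\|\eta)\qquad\text{for all }\mu$$

(Otto and Villani (2000)). For two of them, with densities $p$ and $p'$, put $\kappa=\int(pp')^{1/2}$ and let μ have density $(pp')^{1/2}/\kappa$. Then

$$\alpha^2N\le4K\{D(\mu\|\eta)+D(\mu\|\eta')\}=-8K\log\kappa .$$

Retain $M=\lceil\exp(c'N)\rceil$ of these laws, where $0<c'<\min\{c,\alpha^2/(8K)\}$. The maximum likelihood rule identifies each of them with error probability at most $M\exp\{-\alpha^2N/(8K)\}$, which tends to zero. Any $q_N$ gives mass at most $1/M$ to one of the decision regions. For the corresponding law $\eta_N$,

$$D(\eta_N\|q_N)\ge(1-o(1))\log M-\log2 .$$

Thus (c) of theorem 1.3 fails, and with it (a). ∎

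We close with three applications.

*Unequal variances.* In the location model let the $\xi_i$ be independent $N(0,\sigma_i^2+s)$, with $s\ge0$ unknown and $(\sigma_1,\dots,\sigma_N)$ an unknown point of a set $S_N\subset[1,2]^N$. At $s=0$ the distance $d$ is the Euclidean distance between such points. Adaptation is therefore possible exactly when $S_N$ has metric entropy $o(N)$ at every radius $\alpha\sqrt N$. This holds for monotone sequences and fails for $\{1,2\}^N$.

*Clusters.* In (1.1) let $N=nk$, and let ε consist of $n$ independent $N(0,\Sigma+s\,\mathrm{Id})$ vectors. Here $s\ge0$ is unknown and Σ is an unknown $k\times k$ matrix with eigenvalues in $[1,2]$. At $s=0$, the distance $d$ is comparable to $n^{1/2}\|\Sigma-\Sigma'\|$. A volume bound gives $\log M_N(\alpha)=O(k^2)$.

For a lower bound, consider the matrices $\frac32\mathrm{Id}+B/(6\sqrt k)$, where $B$ is a symmetric matrix of signs with operator norm at most $3\sqrt k$. For large $k$ most symmetric sign matrices qualify, and a greedy choice gives $\exp(ck^2)$ covariance matrices at mutual distances of order $\sqrt k$. So some estimator matches generalized least squares with known covariance, in the sense of (1.9), if and only if $k/n\to0$.

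*Stationary errors.* Let $\eta_N$ be the law of $N$ consecutive terms of a stationary process with finite fourth moment and $\sup_NI(\eta_N)<\infty$. Fisher information is superadditive (Carlen (1991)), so $I(\eta_N^s)\to\sup_kI(\eta_k^s)$ for each $s\ge0$. For fixed $k$ we have $I(\eta_k^s)\to I(\eta_k)$ as $s\downarrow0$. Hence $(\eta_N)$ is stable.

Let $q_N$ be a mixture, with fixed positive weights, of the laws of sequences made of independent blocks with a common law ν. Here ν runs through the finitely supported laws on $\mathbb R^k$, $k\ge1$, with rational atoms and masses. Writing $h$ for differential entropy, we have for $N=nk$ and $s>0$

$$D(\eta_N^s\|(\nu^s)^{\otimes n})=n\,h(\eta_k^s)-h(\eta_N^s)+nD(\eta_k^s\|\nu^s).$$

The ratio $h(\eta_N^s)/N$ has a finite limit, and by (3.2) the last divergence can be made arbitrarily small by the choice of ν. Other values of $N$ are covered because passing to marginals does not increase divergence. Thus (1.10) holds, and theorem 1.2 gives one estimator that is efficient for all these processes.
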